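# The Price of Regret: A Sample-Complexity Threshold at Factor Two for Offline RL with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to minimize worst-case regret when part of an MDP is never observed. Suppose there are $S$ states, $A$ actions and effective horizon $H$, and some rewards are missing. We prove that attaining $2-\eta$ times the minimax regret, up to an additive $\varepsilon$, takes $\widetilde\Theta\big((1+\eta^2S)\,SAH^3/\varepsilon^2\big)$ samples. A factor of two therefore costs as much as ordinary RL, while any fixed smaller factor costs as much as learning the whole transition kernel. The lower bound has no logarithmic loss, allows adaptive sampling, and extends to state-action pairs that are missing entirely. It also limits the ARMOR framework: a reference policy that conveys regret minimization needs about $S$ times more data than one that conveys return maximization.

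## 1 Introduction

Offline reinforcement learning (RL) has to act on data that leave some questions unanswered. However large the dataset is, a whole *version space* of models remains consistent with it, and the designer must decide what a good policy for that set is. Absolute pessimism maximizes the worst-case return. Relative pessimism maximizes the worst-case gain over a reference policy (Petrik et al., 2016; Cheng et al., 2022). Regret minimization minimizes the worst-case gap to each model's own optimal policy.

Xie et al. (2022) compare these goals in their work on ARMOR (see also Bhardwaj et al., 2023). They show that the solutions of all three are fixed points of relative pessimism. They conclude that the goals are incomparable, and that the designer can select among them through the reference policy. Their discussion takes the version space as given and deliberately sets sample size aside. However, the version space has to be learned, and *incomparable goals can have very different statistical costs.*

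In this work, we find the cost of regret minimization. With missing rewards, we characterize it for every approximation factor between one and two. It is linear in $S$ at factor two and quadratic at every fixed factor below two. In comparison, the cost of return maximization is linear.

To our knowledge, earlier work on minimax regret in MDPs studies computation with a given uncertainty set (Regan and Boutilier, 2009; Xu and Mannor, 2009; Rigter et al., 2021). The sample lower bound that carries over to our problem is the single-reward rate $\widetilde\Theta(SAH^3/\varepsilon^2)$ (Azar et al., 2013; Zurek and Chen, 2026). Lower bounds quadratic in $S$ are known for reward-free and multi-objective RL (Jin et al., 2020; Wang, 2026). There the learner returns a policy for each of exponentially many rewards, and the proofs decode the kernel from those policies. Our learner returns one policy, a table of only $SA$ numbers, so a different argument is needed.

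Finally, we return to ARMOR. Jiang and Xie (2025) note that worst-case regret is not formally an instance of the relative objective. We prove a statistical separation: even if relative pessimism is solved on the exact version space for free, finding a reference that brings its output below factor two takes quadratically many samples.

## 2 Preliminaries

**Markov Decision Process.** We consider discounted MDPs with at most $S$ states, at most $A$ actions at each state, a fixed initial state, and rewards in $[0,1]$. The discount is $\gamma$, and $H=1/(1-\gamma)$. Let $\Pi$ be the set of randomized Markov policies. We write $J_M(\pi)$ for the expected discounted return of $\pi$ in model $M$, and $J_M^\star=\max_\pi J_M(\pi)$.

**Offline RL with Missing Data.** The learner knows a set $\mathcal K$ of pairs whose transitions can be sampled, and a compact set of *completions*. A completion specifies all rewards and all transitions outside $\mathcal K$. The kernel $P^\star$ on $\mathcal K$ is unknown. Joining $P^\star$ with each completion gives $\mathcal M_\infty$, the version space that remains with unlimited data. We consider two main types of problem.

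- *Missing rewards.* All transitions can be sampled. Rewards are known except on a given set of pairs, where they are arbitrary in $[0,1]$.
- *Missing pairs.* Rewards are known on $\mathcal K$. Outside $\mathcal K$, both rewards and transitions are arbitrary.

The worst-case regret and its optimal value are
$$\mathrm{Reg}(\pi)=\max_{M\in\mathcal M_\infty}\big[J_M^\star-J_M(\pi)\big],\qquad \mathrm{Reg}^\star=\min_{\pi\in\Pi}\mathrm{Reg}(\pi).$$

The learner may query pairs in $\mathcal K$ adaptively, receiving a fresh next state each time. A dataset drawn from a fixed distribution on $\mathcal K$ is a special case, so our lower bounds apply to every such distribution. Our upper bounds use only uniform sampling.

**Assumption 1 (Size).** $A\ge2$, $H\ge\max\{2,\log_AS\}$, and $S$ exceeds a sufficiently large absolute constant.

## 3 The Sample Complexity of Regret Minimization

In this section, we present the main lower bounds and a procedure, Algorithm 1, that matches the first of them. Below, $c_0$ and $C_0$ are positive absolute constants.

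> **Algorithm 1** Plug-in or midpoint
>
> **Input:** $\eta\in[0,1]$, accuracy $\varepsilon$, and the reward $\bar R$ that fills each missing entry with $1/2$.
>
> 1. Let $\iota=S+\log(8SA)$. Draw $m=1+\lceil1152\,\eta^2H^3\iota/\varepsilon^2\rceil$ samples per pair, and set $\xi=\sqrt{2H^3\iota/m}$.
> 2. Let $\tilde\pi$ minimize $\widehat{\mathrm{Reg}}$, the worst-case regret with the empirical kernel in place of $P^\star$.
> 3. If $\eta\ge1/2$ or $\widehat{\mathrm{Reg}}(\tilde\pi)\ge10\xi$, output $\tilde\pi$.
> 4. Otherwise, use fresh samples to output an $\varepsilon/4$-optimal policy for $\bar R$.

**Definition 1 (Sample complexity).** A policy is *$(c,\varepsilon)$-good* if $\mathrm{Reg}(\pi)\le c\,\mathrm{Reg}^\star+\varepsilon$. Let $N_{\rm rew}(c,\varepsilon)$ be the smallest query budget with which a learner outputs such a policy with probability at least $2/3$, for every missing-reward problem and every $P^\star$. Define $N_{\rm pair}(c,\varepsilon)$ likewise for missing pairs.

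**Theorem 1 (Missing rewards).** *Under Assumption 1, for all $\eta\in(0,1]$ and $0<\varepsilon\le c_0\eta H$,*
$$c_0\,\big(1+\eta^2S\big)\frac{SAH^3}{\varepsilon^2}\;\le\;N_{\rm rew}(2-\eta,\varepsilon)\;\le\;C_0\Big(\log\frac{SAH}{\varepsilon}+\eta^2S\Big)\frac{SAH^3}{\varepsilon^2}.$$
*Algorithm 1 attains the upper bound for all $\eta\in[0,1]$ and $\varepsilon\le H$.*

The two sides agree up to constants once $\eta^2S\ge\log(SAH/\varepsilon)$, and up to one logarithm otherwise. With the budget of ordinary RL, the best attainable factor is thus $2-\widetilde\Theta(S^{-1/2})$. Some restriction of the form $\varepsilon\lesssim\eta H$ is necessary, because a $(2,\varepsilon)$-good policy is also $(2-\eta,\varepsilon+\eta H)$-good.

The factor-two property of the midpoint is classical (Kasperski and Zieliński, 2006; Conde, 2012), and the upper bound combines it with standard estimates. Our main contribution is the lower bound. It persists when nothing at all is known about the uncovered pairs.

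**Theorem 2 (Missing pairs).** *Under Assumption 1, for all $\eta\in(0,1]$ and $0<\varepsilon\le c_0\eta^2H$,*
$$c_0\,\eta^3\,\frac{S^2AH^3}{\varepsilon^2}\;\le\;N_{\rm pair}(2-\eta,\varepsilon)\;\le\;C_0\,(S+\log A)\frac{SAH^3}{\varepsilon^2}.$$
*The upper bound holds with factor one for any set of completions.*

For each fixed factor below two and $A\le e^S$, the rate is therefore $\Theta(S^2AH^3/\varepsilon^2)$.

In the hard instance, the learner chooses among $\Theta(S)$ branches, each with an unknown payoff worth up to one unit. One branch also hides an action that earns almost a second unit in a suitable completion. Committing to that branch gives regret one, and overlooking it gives regret almost two. We make each of the $\Theta(SA)$ candidate actions cost $\Omega(S)$ samples to inspect.

Hiding the action in the $\ell_1$ distance of its transition from uniform would lose a logarithm, since that distance can be estimated from $O(S/\log S)$ samples (Valiant and Valiant, 2011). Instead, we make the maximization inside the regret solve a system of parity equations whose right-hand side is encoded in the transition. The use of locally independent parity systems is borrowed from property testing (Bogdanov et al., 2002; Ben-Sasson et al., 2005).

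## 4 Implications for Relative Pessimism and General Version Spaces

### 4.1 Can the reference policy convey regret minimization?

To isolate the role of the reference, we give ARMOR the exact version space:
$$\hat\pi\in\arg\max_{\pi\in\Pi}\min_{M\in\mathcal M_\infty}\big[J_M(\pi)-J_M(\pi_{\rm ref})\big].\tag{1}$$
The designer only has to choose $\pi_{\rm ref}$ from data.

With missing rewards, conveying return maximization is cheap. Set the missing rewards to zero and learn an $\varepsilon$-optimal reference from $\widetilde O(SAH^3/\varepsilon^2)$ samples. Every solution of (1) is at least as good as this reference in every model, so its worst-case return is $\varepsilon$-optimal. Regret minimization behaves differently.

**Theorem 3 (Cost of a reference).** *Under Assumption 1, let $S^{-1/2}\le\eta\le1$ and $0<\varepsilon\le c_0\eta H$. Suppose that on every missing-reward problem, with probability at least $2/3$, a learner outputs a reference for which some solution of (1) is $(2-\eta,\varepsilon)$-good. Then its budget is at least $c_0\eta^2S^2AH^3/\varepsilon^2$.*

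A suitable reference always exists, as Xie et al. (2022) observe. Theorem 3 says that finding it costs as much as solving the original problem, even with the most favorable tie-breaking in (1).

### 4.2 Is some constant factor always cheap?

The upper bound of Theorem 1 holds for every centrally symmetric set of rewards, with $\bar R$ as its center. The abstract setup of Xie et al. (2022) permits arbitrary version spaces, and there no constant factor is cheap.

**Theorem 4 (Asymmetric version spaces).** *For every $c\ge1$ there is $c'>0$ such that the following holds under Assumption 1 whenever $S\ge1/c'$ and $0<\varepsilon\le c'H$. There is a problem in which all transitions can be sampled and the reward lies in a known convex set, such that finding a $(c,\varepsilon)$-good policy with probability $2/3$ requires $c'S^2AH^3/\varepsilon^2$ queries.*

**What remains open.** For missing pairs, we have not determined the exact dependence on $\eta$, or whether some constant factor is attainable with a budget linear in $S$. We also make no claim about the running time of Algorithm 1.

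## References

- R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.
- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- E. Ben-Sasson, P. Harsha, S. Raskhodnikova. Some 3CNF properties are hard to test. *SIAM J. Comput.*, 2005.
- M. Bhardwaj, T. Xie, B. Boots, N. Jiang, C.-A. Cheng. Adversarial model for offline reinforcement learning. *NeurIPS*, 2023.
- A. Bogdanov, K. Obata, L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.
- C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. *ICML*, 2022.
- E. Conde. On a constant factor approximation for minmax regret problems using a symmetry point scenario. *Eur. J. Oper. Res.*, 2012.
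- N. Jiang, T. Xie. Offline reinforcement learning in large state spaces: Algorithms and guarantees. arXiv:2510.04088, 2025.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- A. Kasperski, P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inf. Process. Lett.*, 2006.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- M. Petrik, Y. Chow, M. Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret. *NeurIPS*, 2016.
- K. Regan, C. Boutilier. Regret-based reward elicitation for Markov decision processes. *UAI*, 2009.
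- M. Rigter, B. Lacerda, N. Hawes. Minimax regret optimisation for robust planning in uncertain Markov decision processes. *AAAI*, 2021.
- G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.
- Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
- T. Xie, M. Bhardwaj, N. Jiang, C.-A. Cheng. ARMOR: A model-based framework for improving arbitrary baseline policies with offline data. arXiv preprint, 2022.
- H. Xu, S. Mannor. Parametric regret in uncertain Markov decision processes. *CDC*, 2009.
- M. Zurek, Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

# Appendix

## A Proofs for Section 3

We use normalized values $v=V/H\in[0,1]$ and the normalized inner product $\langle\theta,z\rangle=\frac1n\sum_{i=1}^n\theta_iz_i$. The *affinity* of two distributions $p,q$ is $\sum_x\sqrt{p(x)q(x)}$. If it equals $a$, then $\mathrm{TV}(p,q)\le\sqrt{1-a^2}$.

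### A.1 Technical Tools

**Lemma 5 (Li et al., 2020, Theorem 1).** *For a known reward and any $0<\varepsilon\le H$, an $\varepsilon$-optimal policy can be found with probability $1-\delta$ from $O\big(H^3\varepsilon^{-2}\log\frac{SAH}{\varepsilon\delta}\big)$ samples per pair.*

**Lemma 6 (Plug-in regret).** *Consider any set of completions and any number $m$ of samples per pair in $\mathcal K$. Define $\iota,\xi,\tilde\pi$ as in Algorithm 1. With probability at least $7/8$,*
$$\big|\widehat{\mathrm{Reg}}(\tilde\pi)-\mathrm{Reg}^\star\big|\le2\xi,\qquad \mathrm{Reg}(\tilde\pi)\le\mathrm{Reg}^\star+4\xi.$$

*Proof.* Agrawal (2020) shows that the empirical distribution $\hat p$ of $m$ samples from a distribution $p$ on $S$ points satisfies $\mathbb E\,e^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/m)^{-(S-1)}$ for $0\le t<m$. Take $t=m/2$ and $x=2\iota/m$. By Markov's inequality and a union bound, with probability at least $7/8$ every sampled pair has $\mathrm{KL}\le x$. By Jensen's inequality, every pair then has affinity at least $e^{-x/2}$.

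Fix any completion and policy. By induction, the true and empirical laws of the trajectory up to time $t$ have affinity at least $e^{-tx/2}$, so their TV distance is at most $\sqrt{tx}$. The two returns thus differ by at most
$$\sum_t\gamma^t\sqrt{tx}\le\sqrt{H^3x}=\xi.$$
Hence $|\widehat{\mathrm{Reg}}(\pi)-\mathrm{Reg}(\pi)|\le2\xi$ for all $\pi$, which gives both claims. ∎

The next lemma is the midpoint argument of Kasperski and Zieliński (2006) and Conde (2012), with an error term.

**Lemma 7 (Midpoint).** *Suppose only rewards are uncertain, and their set is symmetric about $\bar R$. If $\bar\pi$ is $\varepsilon_0$-optimal for $\bar R$, then $\mathrm{Reg}(\bar\pi)\le2\,\mathrm{Reg}^\star+2\varepsilon_0$.*

*Proof.* Let $\pi$ attain $\mathrm{Reg}^\star$. For a feasible reward $R$, the reward $R'=2\bar R-R$ is also feasible. By linearity,
$$J_R(\pi)-J_R(\bar\pi)=2\big[J_{\bar R}(\pi)-J_{\bar R}(\bar\pi)\big]+\big[J_{R'}(\bar\pi)-J_{R'}(\pi)\big]\le2\varepsilon_0+\mathrm{Reg}^\star.$$
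Now add $J_R^\star-J_R(\pi)\le\mathrm{Reg}^\star$. ∎

Part (i) below is a standard property of random parity systems (cf. Bogdanov et al., 2002).

**Lemma 8 (Parity system).** *Let $k\in\{3,4\}$, $\beta\in(0,1)$ and $d\ge3$. Put $\Lambda=\lceil4/\beta^2\rceil$, $n=\Lambda d$ and $\kappa=(3e)^{-2}(4\Lambda)^{-3}$. There is a map $\chi:\{\pm1\}^d\to\{\pm1\}^n$, each coordinate of which is a product of $k$ not necessarily distinct input coordinates, with the following properties.*

*(i) For uniform $y$, any set of at most $\kappa n$ coordinates of $\chi(y)$ is uniformly distributed.*

*(ii) Let $\mathrm{corr}(\theta)=\max_y\langle\theta,\chi(y)\rangle$. A uniform $\theta\in\{\pm1\}^n$ has $\mathrm{corr}(\theta)>\beta$ with probability at most $e^{-d}$.*

*(iii) If $k=4$, then $\langle\chi(y),\chi(y')\rangle\ge-\beta$ for all $y,y'$.*

*Proof.* Choose all $kn$ indices independently and uniformly from $[d]$. Property (i) holds unless a product of $t$ coordinates of $\chi$, with $1\le t\le\kappa n$, is identically one. For given coordinates, this requires a perfect matching of their $kt$ indices into equal pairs. That event has probability at most $(kt/d)^{kt/2}\le(4t/d)^{3t/2}$, since $4t\le d$. Therefore (i) fails with probability at most
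$$\sum_{1\le t\le\kappa n}\Big(\frac{en}{t}\Big)^t\Big(\frac{4t}{d}\Big)^{3t/2}=\sum_{1\le t\le\kappa n}\Big(e(4\Lambda)^{3/2}\sqrt{t/n}\Big)^t\le\sum_{t\ge1}3^{-t}=\frac12.$$

For any $\chi$, Hoeffding's inequality and a union bound over $y$ bound the probability in (ii) by $2^de^{-n\beta^2/2}\le e^{-d}$.

For (iii), let $u$ be the coordinatewise product of $y$ and $y'$. Then $\langle\chi(y),\chi(y')\rangle=\frac1n\sum_i\chi_i(u)$. The summands are independent signs with mean $(\frac1d\sum_lu_l)^4\ge0$. The same union bound, now over $u$, shows that (iii) fails with probability at most $e^{-d}<1/2$. ∎

Given $\chi$, the *planted prior* $\nu_1$ is the law of $\chi(y)$ for uniform $y$. The *null prior* $\nu_0$ is the uniform law conditioned on $\mathrm{corr}(\theta)\le\beta$. By (i) and (ii), these priors satisfy the following condition:

> (∗) The marginals of $\nu_0$ and $\nu_1$ on any set of fewer than $\kappa n$ coordinates are within TV distance $1/10$.

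### A.2 The Cost of Finding a Hidden Arm

All our instances share two components. They adapt the tree of Jin et al. (2020), the paired perturbation of Paninski (2008), and the self-loop of Azar et al. (2013). Unless stated otherwise, rewards are zero, and unassigned probability goes to an absorbing state $\bot$ of reward zero.

**Tree.** The initial state is the root of a deterministic tree of out-degree at most $A$. It has $d$ leaves, all at depth $D=\lceil\log_Ad\rceil$, and at most $\sum_{t=1}^D\lceil d/A^t\rceil\le2d$ internal nodes. Let $q_j(\pi)$ be the probability that $\pi$ is at leaf $j$ at time $D$. Assumption 1 gives $\gamma\ge1/2$ and $\gamma^{D+2}\ge\gamma^{H+3}\ge1/32$.

**Arms.** Fix $\rho\in(0,1]$ and $\tau\in(0,1/8]$, and let $\lambda=\rho/(1+\gamma)$. There are states $b_1,\dots,b_d$, each with $A$ actions called *arms*, and states $Z_i^\pm$ for $i\in[n]$. An arm with vector $\theta$ stays in place with probability $\gamma$ and moves to $Z_i^\pm$ with probability
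$$(1-\gamma)\,\rho\,\frac{1\pm\tau\theta_i}{2n}.$$
Suppose the states $Z_i^\pm$ have values $f(Z_i^\pm)$ with mean $\bar f$, and let $z_i=f(Z_i^+)-f(Z_i^-)$. Solving the one-state Bellman equation shows that repeating this arm has value
$$\gamma\lambda\Big(\bar f+\frac\tau2\langle\theta,z\rangle\Big).\tag{2}$$

We draw a *hidden arm* $(j^\star,a^\star)$ uniformly from $[d]\times[A]$. Its vector is drawn from $\nu_1$, and all other arm vectors are drawn independently from $\nu_0$. Nothing else in the problem depends on these draws.

**Lemma 9 (Search).** *Let $\nu_0,\nu_1$ be any priors on $\{\pm1\}^n$ satisfying (∗). If a learner with budget $N$ outputs $\pi$ with $q_{j^\star}(\pi)\ge10/d$ with probability at least $2/3$, then*
$$N\ge\frac{\kappa^2\,dAnH}{300\,\rho\tau^2}.$$

*Proof.* Let $m=\lfloor\kappa^2nH/(100\rho\tau^2)\rfloor$. We first compare the laws of $m$ samples from one arm under the two priors.

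Condition on everything about these samples except the signs of the visited states $Z_i^\pm$. The conditioned information is independent of $\theta$. Let $m_i$ count the visits to $Z_i^\pm$, so that $\mathbb Em_i=m\rho/(nH)$. Given $\theta$, the sign strings for different $i$ are independent, and the $i$th has law $\mu_i^{\theta_i}$: it consists of $m_i$ independent signs of mean $\tau\theta_i$.

The affinity of $\mu_i^+$ and $\mu_i^-$ is $(1-\tau^2)^{m_i/2}$. Thus $t_i:=\mathrm{TV}(\mu_i^+,\mu_i^-)\le\tau\sqrt{m_i}$, and we can write
$$\mu_i^\pm=(1-t_i)\,\mu_i^0+t_i\,\tilde\mu_i^\pm$$
with a common distribution $\mu_i^0$. The samples can therefore be generated by placing each $i$ in a set $I$ with probability $t_i$, independently of $\theta$, and reading only the coordinates $\theta_I$. We have
$$\mathbb E|I|\le n\tau\sqrt{m\rho/(nH)}\le\kappa n/10.$$
By Markov's inequality and (∗), the two sample laws are within TV distance $1/5$.

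Now let $\mathbb P_0$ be the law of the learner's run when all arms are null, and let $\mathbb P_{j,a}$ be its law when $(j,a)$ is hidden. Let $N_{j,a}$ count the queries to that arm. Draw all sample streams in advance. Couple the two runs so that the first $m$ samples of $(j,a)$ agree with probability at least $4/5$, and so that all other streams and the learner's randomness are identical. When those samples agree and $N_{j,a}\le m$ in the null run, the two runs coincide. Hence
$$\mathbb P_{j,a}(q_j\ge10/d)\le\mathbb P_0(q_j\ge10/d)+\mathbb P_0(N_{j,a}>m)+\tfrac15.$$

In any run, at most $d/10$ leaves have $q_j\ge10/d$, and at most $N/(m+1)$ arms are queried more than $m$ times. Averaging over $(j,a)$ gives
$$\frac23\le\frac1{10}+\frac{N}{(m+1)dA}+\frac15.$$
Thus $N\ge(m+1)dA/3$, as required. ∎

### A.3 Guarantees about the Hard Instance

Fix $\eta\in(0,1]$. Apply Lemma 8 with $k=3$, $\beta=1/2$ and $d=\lfloor S/171\rfloor$, so that $n=16d$ and $\kappa$ is an absolute constant. Set
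$$\zeta=\frac\eta8,\qquad\ell=\frac{\gamma\lambda\tau}{12},\qquad\rho=\begin{cases}1&\text{for missing rewards,}\\ \zeta/192&\text{for missing pairs.}\end{cases}$$
We complete the tree and the arms as follows.

- **Open states.** These are $X_j$ for $j\in[d]$, $Y_l^\pm$ for $l\in[d]$, and $Z_i^\pm$ for $i\in[n]$. Each has one action. For missing rewards, that action is a self-loop with unknown reward. For missing pairs, it lies outside $\mathcal K$. Nothing else is missing.
- **Check states.** Let $W_{i,0}=Z_i$, and let $W_{i,1},W_{i,2},W_{i,3}$ be the symbols $Y_l$ for the three indices in $\chi_i$. Let $\Sigma$ be the eight vectors in $\{\pm1\}^4$ with product $-1$. For each $i\in[n]$ and $\sigma\in\Sigma$, the state $h_{i,\sigma}$ has two actions $\omega=\pm1$. Action $\omega$ assigns probability $2\lambda\tau$ to $W_{i,t}^{\omega\sigma_t}$ for each $t=0,\dots,3$. Probabilities add when states repeat.
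- **Neutral states.** The state $b_0$ has a single arm, with $\theta=0$. The state $h_0$ has a single action, whose transition is the average over all check states and both of their actions. The state $\top$ is absorbing with reward one.
- **Leaves.** Leaf $g_j$ has two actions, and both move to $X_j$ with probability $\ell$.
  - Action *try* also moves to $b_j$ with probability $1/3$, and to a uniform check state with probability $1/3$.
  - Action *skip* also moves to each of $b_0$ and $h_0$ with probability $1/3$, and to $\top$ with probability $(9+\zeta)\ell$.

All transitions are valid because $\tau\le1/8$ and $\ell\le1/96$. There are at most $167d+4\le S$ states.

For a function $f$ from open states to $[0,1]$, let $M_f$ be the model in which each open state is absorbing with reward $f$. These models form all of $\mathcal M_\infty$ for missing rewards, and a subset of it for missing pairs. Put
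$$z_i=f(Z_i^+)-f(Z_i^-),\qquad y_l=f(Y_l^+)-f(Y_l^-),$$
and let $w_i\in[-1,1]^4$ list the corresponding differences for $W_{i,0},\dots,W_{i,3}$.

**Lemma 10 (Leaf values).** *In $M_f$, the optimal values of skip and try at $g_j$ are, respectively,*
$$B_f+\gamma\ell f(X_j)\qquad\text{and}\qquad B_f+\gamma\ell\big(f(X_j)+\Gamma_j(z,y)\big),$$
*where $B_f$ does not depend on $j$. Moreover, $\Gamma_j\le0$ for $j\ne j^\star$, and $\max_{z,y}\Gamma_{j^\star}(z,y)=1-\zeta$.*

*Proof.* The first formula holds with $B_f=\gamma\big[\tfrac13v^\star(b_0)+\tfrac13v^\star(h_0)+(9+\zeta)\ell\big]$.

By (2), $v^\star(b_j)-v^\star(b_0)=\frac{\gamma\lambda\tau}{2}\max_a\langle\theta^{j,a},z\rangle$. At $h_{i,\sigma}$, the better action exceeds the average of the two actions by $\gamma\lambda\tau|\sigma\cdot w_i|$, where $\cdot$ is the ordinary dot product. Since $\gamma^2\lambda\tau/6=2\gamma\ell$, the second formula holds with
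$$\Gamma_j=2\max_a\Phi_{\theta^{j,a}}-9-\zeta,\qquad\Phi_\theta(z,y)=\frac1n\sum_{i=1}^n\Big[\theta_iz_i+\frac14\sum_{\sigma\in\Sigma}|\sigma\cdot w_i|\Big].$$

The function $\Phi_\theta$ is convex, so its maximum over $[-1,1]^{n+d}$ is attained at a vertex. Consider $w\in\{\pm1\}^4$. If its product is $1$, then $|\sigma\cdot w|=2$ for all eight $\sigma$. If its product is $-1$, then $|\sigma\cdot w|$ equals $4$ twice and $0$ otherwise. In both cases,
$$\frac14\sum_{\sigma\in\Sigma}|\sigma\cdot w|=3+\prod_tw_t.$$
At a vertex, we therefore have $\Phi_\theta=3+\frac1n\sum_iz_i(\theta_i+\chi_i(y))$. Maximize over $z$, using $|\theta_i+\chi_i|=1+\theta_i\chi_i$, and then over $y$. This gives
$$\max_{z,y}\Phi_\theta=4+\mathrm{corr}(\theta).$$
Null arms have $\mathrm{corr}\le1/2$, and the hidden arm has $\mathrm{corr}=1$. ∎

**Lemma 11 (Good policies reveal the hidden branch).** *Let $\Delta=H\gamma^{D+1}\ell$. In both types of problem,*
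$$\mathrm{Reg}(\pi)\ge(2-\zeta)\big(1-q_{j^\star}(\pi)\big)\Delta\quad\text{for all }\pi,\qquad\mathrm{Reg}^\star\le(1+\zeta)\Delta.$$
*Consequently, every $(2-\eta,\zeta\Delta)$-good policy has $q_{j^\star}\ge\eta/4$.*

*Proof.* For the first bound, set $f(X_{j^\star})=1$, set $f(X_j)=0$ for other $j$, and choose $(z,y)$ to maximize $\Gamma_{j^\star}$. By Lemma 10, the optimal value of $g_{j^\star}$ exceeds that of every other leaf by $(2-\zeta)\gamma\ell$. Multiplying by $H\gamma^D(1-q_{j^\star})$ gives the bound.

For the second bound, let $\pi^\circ$ be a deterministic policy that goes from the root to $g_{j^\star}$ and skips at every leaf. Measured in units of $\gamma\ell$, the optimal value of $g_j$ in $M_f$ exceeds the value of $\pi^\circ$ at $g_{j^\star}$ by
$$f(X_j)+\max\{\Gamma_j,0\}-f(X_{j^\star})\le1.$$
Hence $\pi^\circ$ has regret at most $\Delta$ in every $M_f$. This settles missing rewards.

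For missing pairs, an open state may lead back into the MDP. Fix any $M\in\mathcal M_\infty$, and let $f$ be $v_M^\star$ restricted to the open states. Then $v_M^\star=v_{M_f}^\star$, because $v_M^\star$ solves the optimality equation of $M_f$. Let $E=\max_s\big(v_M^\star-v_M^{\pi^\circ}\big)(s)$, and let $T$ be the time at which $\pi^\circ$ first reaches an open state. The two models agree until time $T$, so
$$\big(v_M^\star-v_M^{\pi^\circ}\big)(s)\le\big(v_{M_f}^\star-v_{M_f}^{\pi^\circ}\big)(s)+\mathbb E_s[\gamma^T]\,E.\tag{3}$$

We bound the two terms at states that are not open.

- The first term is at most $8\gamma\lambda\tau=96\ell$ at check states, $\gamma\lambda\tau=12\ell$ at arm states, and $2\gamma\ell$ in the tree. It is zero elsewhere.
- The factor $\mathbb E_s[\gamma^T]$ equals $\gamma\lambda$ at each $b_j$, including $b_0$. It equals $8\gamma\lambda\tau\le\gamma\lambda$ at check states and at $h_0$, and it is at most $\frac23\gamma\lambda+\ell\le\gamma\lambda$ at leaves. It is therefore at most $\gamma\lambda\le\rho/2$ at every state that is not open, and at most $\gamma^D\rho/2$ at the root.

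An open state has only one action, so its gap is at most $\gamma E$. If $E>0$, the maximum is thus attained at a state that is not open. There (3) gives $E\le96\ell+E/2$, so $E\le192\ell$. Applying (3) at the root,
$$J_M^\star-J_M(\pi^\circ)\le H\gamma^D(\gamma\ell+96\rho\ell)\le(1+192\rho)\Delta=(1+\zeta)\Delta.$$

Finally, a $(2-\eta,\zeta\Delta)$-good policy satisfies
$$(2-\zeta)(1-q_{j^\star})\le(2-8\zeta)(1+\zeta)+\zeta\le2-5\zeta.$$
This gives $q_{j^\star}\ge2\zeta=\eta/4$. ∎

### A.4 Proof of Main Theorems

*Proof of the lower bounds in Theorems 1 and 2.* First suppose $\eta\ge S^{-1/2}$. For large $S$, this implies $\eta/4\ge10/d$. Choose $\tau$ so that $\zeta\Delta=\varepsilon$. Since $\Delta=H\gamma^{D+2}\lambda\tau/12\ge H\rho\tau/768$, we have
$$\tau\le\frac{6144\,\varepsilon}{\eta\rho H}.$$
For small $c_0$, the stated ranges of $\varepsilon$ ensure $\tau\le1/8$. Lemmas 9 and 11 now give
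$$N\ge\frac{\kappa^2dAnH}{300\rho\tau^2}=\Omega\Big(\rho\,\eta^2\,\frac{S^2AH^3}{\varepsilon^2}\Big).\tag{4}$$
This is the $\eta^2$ term of Theorem 1 when $\rho=1$, and the bound of Theorem 2 when $\rho=\eta/1536$.

It remains to recover the familiar bound $\Omega(SAH^3/\varepsilon^2)$. It supplies the other term of Theorem 1 and covers $\eta<S^{-1/2}$ in both theorems. Use a tree whose leaves are $b_1,\dots,b_d$, with $d=\lfloor S/4\rfloor$ and $n=\rho=\kappa=1$. Make $Z_1^+$ and $Z_1^-$ absorbing with known rewards $1$ and $0$. Let $\nu_1$ and $\nu_0$ be the point masses at $+1$ and $-1$, for which (∗) is vacuous.

Nothing is missing in this instance, so $\mathrm{Reg}^\star=0$. By (2), $\mathrm{Reg}(\pi)\ge(1-q_{j^\star})H\gamma^{D+1}\lambda\tau$. Choose $\tau\le128\varepsilon/H$ so that $H\gamma^{D+1}\lambda\tau=2\varepsilon$. Every good policy then has $q_{j^\star}\ge1/2$, and Lemma 9 gives the bound. ∎

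*Proof of the upper bounds in Theorems 1 and 2.* For Theorem 2, apply Lemma 6 with $m=\lceil32H^3\iota/\varepsilon^2\rceil$, so that $4\xi\le\varepsilon$.

For Theorem 1, Algorithm 1 meets the stated budget by Lemma 5 with $\delta=1/8$, and it ensures $\eta\xi\le\varepsilon/24$. With probability at least $3/4$, the conclusions of Lemmas 5 and 6 both hold. There are three cases.

1. If $\eta\ge1/2$, then $4\xi\le\varepsilon$, so $\tilde\pi$ is $(1,\varepsilon)$-good.
2. If $\eta<1/2$ and $\widehat{\mathrm{Reg}}(\tilde\pi)\ge10\xi$, then $\mathrm{Reg}^\star\ge8\xi$. Hence $\mathrm{Reg}(\tilde\pi)\le\frac32\mathrm{Reg}^\star\le(2-\eta)\mathrm{Reg}^\star$.
3. Otherwise $\mathrm{Reg}^\star\le12\xi$. By Lemma 7, the output has regret at most
$$2\,\mathrm{Reg}^\star+\frac\varepsilon2\le(2-\eta)\mathrm{Reg}^\star+12\eta\xi+\frac\varepsilon2\le(2-\eta)\mathrm{Reg}^\star+\varepsilon.\qquad∎$$

## B Proofs for Section 4

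*Proof of Theorem 3.* Use the missing-reward instance of Appendix A.3 with $\zeta\Delta=\varepsilon$. We show that every solution $\pi$ of (1) satisfies
$$q_{j^\star}(\pi)\le q_{j^\star}(\pi_{\rm ref}).\tag{5}$$

Write $q_j=q_j(\pi)$ and $q_j^{\rm ref}=q_j(\pi_{\rm ref})$, and let $p_j$ be the probability that $\pi$ tries at $g_j$. The value of $\pi$ at $g_j$ in $M_f$ is
$$B_f+\gamma\ell\big(f(X_j)+p_j\Gamma_j^\pi\big).$$
Here $\Gamma_j^\pi\le\Gamma_j$, and $\Gamma_j^\pi$ depends only on $(z,y)$ and on the actions of $\pi$ at arm and check states. The rewards $f(X_j)$ can be minimized over separately. The objective in (1), divided by $\Delta$, therefore equals
$$-\sum_j\big(q_j^{\rm ref}-q_j\big)_+\;+\;\min_{z,y}\sum_j\Big(q_jp_j\Gamma_j^\pi-q_j^{\rm ref}p_j^{\rm ref}\Gamma_j^{\pi_{\rm ref}}\Big).$$

Suppose $t=q_{j^\star}-q_{j^\star}^{\rm ref}>0$. Change the policy in the tree so that mass $t$ moves from $j^\star$ to leaves with $q_j<q_j^{\rm ref}$, without exceeding $q_j^{\rm ref}$. This is possible because their total deficit is at least $t$. At those leaves, lower $p_j$ so that $q_jp_j$ is unchanged, and leave the rest of the policy as it is.

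The new policy is Markov. The first term of the objective increases by $t$, and the second decreases by at most $(1-\zeta)t$ by Lemma 10. This contradicts optimality and proves (5).

If some solution of (1) is good, Lemma 11 and (5) give $q_{j^\star}(\pi_{\rm ref})\ge\eta/4\ge10/d$. Applying Lemma 9 to the learner that outputs $\pi_{\rm ref}$ yields (4) with $\rho=1$. ∎

*Proof of Theorem 4.* Apply Lemma 8 with $k=4$, $\beta=1/(8c)$ and $d=\lfloor S/(2\Lambda+4)\rfloor$. Use a tree whose leaves are $b_1,\dots,b_d$, take $\rho=1$, and make the states $Z_i^\pm$ absorbing. This uses at most $3d+2n+1\le S$ states.

For $y\in\{\pm1\}^d$, let $R_y$ give reward $(1\pm\chi_i(y))/2$ at $Z_i^\pm$ and zero elsewhere. The reward set is the convex hull of the $R_y$. Regret is convex in the reward, so only the $R_y$ matter. By (2), going to an arm with vector $\theta$ and repeating it has return
$$\text{const}+\Delta'\langle\theta,\chi(y)\rangle\quad\text{under }R_y,\qquad\text{where }\Delta'=H\gamma^{D+1}\lambda\tau/2.$$

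Let $\chi(y^\star)$ be the vector of the hidden arm. For every $y$, its inner product with $\chi(y)$ is at least $-\beta$ by Lemma 8(iii), while that of each null arm is at most $\beta$. Playing the hidden arm therefore shows that $\mathrm{Reg}^\star\le2\beta\Delta'$. Under $R_{y^\star}$, any policy has regret at least $(1-q_{j^\star})(1-\beta)\Delta'$.

Choose $\tau=O(\varepsilon/H)$ so that $\Delta'=8\varepsilon$. A $(c,\varepsilon)$-good policy must satisfy $\frac78(1-q_{j^\star})\le\frac14+\frac18$, so $q_{j^\star}\ge4/7$. For small enough $c'$, we have $\tau\le1/8$ and $4/7\ge10/d$. Since $\kappa$ and $\Lambda$ depend only on $c$, Lemma 9 gives $N\ge c'S^2AH^3/\varepsilon^2$. ∎
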